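\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\mx}[1]{\|#1\|_\infty}

\title{The Exact Sample Threshold for Closed-Loop Stability of Model
Predictive Path Integral Control on Rapidly Sampled Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples Model Predictive Path Integral (MPPI)
control needs to stabilize a rapidly sampled linear plant with Gaussian
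process noise. The cost is quadratic with the Riccati terminal weight.
The algorithm uses white Gaussian perturbations, one update per step,
and a shifted warm start initialized at zero. We fix the look-ahead
time, the temperature $\lambda$ and the sample count $M\ge2$, and let
the number $N$ of steps in the horizon tend to infinity.

In this limit MPPI becomes noisy gradient descent with gain
$(1-q)/\lambda$, where $1/q$ is the harmonic mean of the effective
sample size. The long-run value of $q$ is determined by a scalar
equation that does not involve the plant. This gives a necessary and
sufficient condition for mean-square stability in the limit. When the
condition holds, and outside a countable set of temperatures, the loop
with large finite $N$ obeys a practical exponential stability bound for
a time exponential in $N$, with high probability.

There is an exact threshold $M^*$, independent of the noise level, such
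that some temperature stabilizes the limit if and only if $M\ge M^*$.
It is asymptotic to $e\Lambda_c$ for large $\Lambda_c$, where
$\Lambda_c$ measures the least stabilizing gain. As $\lambda\to0$, at
least $\exp(\Lambda_c/2)$ samples are needed. With the sampling
covariance matched to the input cost and a short enough look-ahead, two
samples suffice for every stabilizable plant with at most two inputs.
\end{abstract}

\section{Introduction}

MPPI~\cite{williams} improves a nominal input sequence by averaging $M$
random perturbations, weighted exponentially by their costs. It applies
the first input, shifts the sequence, and repeats. Anyone who runs it
must choose $M$ and the temperature $\lambda$, and would like to know
which choices give a stable closed loop.

The existing finite-sample certificates take $M$ so large that every
update is close to its infinite-sample value. The simulations of Yoon
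and Kim~\cite{yk} suggest that stability has another cause. Their loop
converges with $M=500$ while the effective sample size (ESS) averages
about $1.5$, so one or two rollouts decide each update. They also report
a threshold that does not change with the noise level, and a decay rate
that is still far from that of the linear quadratic regulator (LQR) at
$M=10^4$. A theory of this regime has to keep $M$ fixed.

\subsection{Prior Work and the Remaining Gap}

\textbf{Finite-sample certificates.}
Yoon and Kim~\cite{yk} use the terminal cost from the discrete algebraic
Riccati equation (DARE) to treat MPPI as a perturbation of LQR. They
give a sufficient sample count on a compact set, and ask for bounds that
are uniform in the horizon. Nonlinear plants are treated
in~\cite{yk2} and by Lei, Ne\v{s}i\'c and Pu~\cite{lei}. These
conditions are only sufficient. They call for a low temperature and
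then for many samples.

\textbf{The infinite-sample loop.}
Ito, Honda and Wasa~\cite{ito} show that infinite-sample MPPI with a
warm start is a linear dynamic controller. On an unstable plant it fails
at small gain and succeeds at large gain, and a larger gain lowers their
bound on the asymptotic ESS. The feedback created by the warm start is
also studied in~\cite{hidden}. Tahori et al.~\cite{laguerre} add
sampling as an error of order $M^{-1/2}$.

\textbf{MPPI as an optimizer.}
Convergence on a fixed problem is analyzed in~\cite{covo,fiedler}.
Fazlyab et al.~\cite{fazlyab} identify the infinite-sample update with a
preconditioned gradient step. Pan et al.~\cite{pan} give an exponential
sample requirement, in the horizon, for drawing a low-cost rollout of a
fixed unstable discrete-time plant.

\textbf{High-dimensional random search.}
Our method is modeled on diffusion limits for Metropolis
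algorithms~\cite{rgg,jlm,kos}. The closest is that of Kuntz, Ottobre and
Stuart~\cite{kos}, where a scalar equation for a quadratic variation
sets the coefficients of an infinite-dimensional diffusion. The ratio
$G_M$ below is the softmax analogue of the optimal progress rate of
weighted evolution strategies on the sphere~\cite{beyer,arnold}.
Gradient flows in feedback with a plant appear in~\cite{nicotra}.

\textbf{The open problem.}
Honda's survey~\cite{honda} lists the prediction of the required sample
count as open. To our knowledge, no necessary and sufficient stability
condition is available at finite $M$. We give one for linear plants in
the limit of fast sampling.

\subsection{Contributions}

Throughout, the plant is linear, the cost is quadratic with the DARE
terminal weight, and the look-ahead time $T$ is fixed. Stability refers
to the limit $N\to\infty$ (Definition~\ref{def:stable}).
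\begin{enumerate}
\item \textbf{Closed-loop law (Theorem~\ref{thm:law}).}
For every $M\ge2$, the loop is asymptotically a linear Gaussian system.
Finite sampling lowers the feedback gain from $1/\lambda$ to a long-run
value $\eta^*=(1-q^*)/\lambda$. The number $q^*$ depends only on $M$,
$\lambda$, $T$, the input weight and the sampling covariance.

\item \textbf{Stability criterion (Theorem~\ref{thm:stab}).}
The loop is stable if and only if a deterministic linear system with
gain $\eta^*$ is exponentially stable. For all but countably many
$\lambda$, this condition also gives a bound at finite $N$ over
exponentially long times.

\item \textbf{Exact sample threshold (Theorem~\ref{thm:M},
Corollary~\ref{cor:M}).}
A stabilizing temperature exists if and only if
\[
  \Gamma_M>\Lambda_c .
\]
Here $\Gamma_M\sim M/e$ is a universal sequence, and $\Lambda_c$ does
not depend on $M$ or on the process noise. In contrast, low temperatures
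fail whenever $2\log M<\Lambda_c$.

\item \textbf{Collapse of the weights (Proposition~\ref{prop:ess}).}
For large $M$, cooling lowers the long-run ESS continuously to $M/e$.
It then jumps to about one, at an explicit temperature.
\end{enumerate}

The key observation is that the warm start stores the sampling noise of
the last $N$ updates. The input cost of that stored noise dominates the
differences between rollout costs. It therefore determines the weights,
which in turn determine how much new noise is stored. This feedback
closes on a single scalar. The state only tilts the weights slightly,
but the tilts add up over many updates and produce the control action.

\section{Problem Formulation}

Fix $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $Q\succeq0$, $R\succ0$
and $T>0$. With $h=T/N$, the sampled plant is
\begin{equation}
 x_{k+1}=A_hx_k+hB_hu_k+w_k,\qquad
 A_h=e^{hA},\quad B_h=\frac1h\int_0^he^{sA}B\,ds .
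\end{equation}
The $w_k\sim\mathcal N(0,h\Sigma_w)$ are independent,
$\Sigma_w\succ0$, and $x_0$ is deterministic. A plan
$U=(U_0,\dots,U_{N-1})$ has cost
\[
 J(x,U)=h\sum_{i<N}\bigl(X_i^\top QX_i+U_i^\top RU_i\bigr)
        +X_N^\top P_hX_N,
\]
where $X_0=x$ and $X_{i+1}=A_hX_i+hB_hU_i$.

\begin{assumption}[Plant and Terminal Cost]
The pair $(A,B)$ is stabilizable, $(A,Q^{1/2})$ is detectable, and $P_h$
is the stabilizing solution of the DARE for $(A_h,hB_h,hQ,hR)$.
\end{assumption}

Let $P$ be the stabilizing solution of the continuous Riccati equation,
$K=R^{-1}B^\top P$ and $\Acl=A-BK$. The implicit function theorem,
applied to the DARE divided by $h$, shows that $P_h$ exists for small
$h$ and tends to $P$.

\begin{assumption}[Sampling and Warm Start]
At step $k$, MPPI draws $\xi_1,\dots,\xi_M\sim
\mathcal N(0,I_N\otimes\Sigma_\epsilon)$, independently of each other
and of everything else, with $M\ge2$ and $\Sigma_\epsilon\succ0$. It sets
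\[
 \pi_j=\frac{e^{-J(x_k,\bar U_k+\xi_j)/\lambda}}
            {\sum_ie^{-J(x_k,\bar U_k+\xi_i)/\lambda}},
 \qquad \Delta_k=\sum_j\pi_j\xi_j .
\]
The input $u_k$ is the first block of $\bar U_k+\Delta_k$, and
$\bar U_{k+1}=S(\bar U_k+\Delta_k)$, where $S$ deletes the first block
and appends a zero block. Initially $\bar U_0=0$.
\end{assumption}

Both assumptions are in force throughout. Unlike~\cite{yk}, we neither
project the plan nor saturate the input. After a change of input
coordinates, we may assume
\[
 \Sigma_\epsilon=I,\qquad R=\mathrm{diag}(r_1,\dots,r_m),
\]
where the $r_a$ are the eigenvalues of $R\Sigma_\epsilon$ in the
original coordinates.

The plan is rough, so we measure it through its integrals. Identify
$(x,U)$ with
\[
 Z=(x,W_0,\dots,W_{N-1}),\qquad W_i=h\sum_{j\ge i}U_j,
\]
and let $Z_k$ correspond to $(x_k,\bar U_k)$. We write $|\cdot|$ for
Euclidean and spectral norms, and $\mx{\cdot}$ for the maximum norm in
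the coordinates $Z$ and its induced norm. For random $Z$, let $[Z]_p$ be
the largest $L^p$ norm of a coordinate. Minkowski's inequality gives
$[\Phi Z]_p\le\mx\Phi[Z]_p$ for deterministic $\Phi$.

\begin{definition}[Stability at High Rate]\label{def:stable}
The loop is \emph{stable} if, for every $x_0$,
\[
 \sup_{t\ge0}\ \limsup_{N\to\infty}\ [Z_{\lfloor t/h\rfloor}]_2<\infty .
\]
\end{definition}

\begin{remark}
This is internal stability, since it covers the plan as well as the
state. The limits cannot be exchanged if $A$ has an eigenvalue with
positive real part. Each update lies in the convex hull of $M$ Gaussian
vectors, so at fixed $N$ the second moment of the input is bounded
regardless of the state. With positive probability the process noise
pushes the unstable mode beyond the reach of such inputs. Hence
$\E|x_k|^2\to\infty$ for every fixed $N$ and $M$.
\end{remark}

Constants $c,C>0$ may depend on
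$A,B,Q,R,\Sigma_\epsilon,T,M,\lambda$, but not on $N$, $k$, $x_0$ or
$\Sigma_w$. Constants $C_t$ may also depend on $t,x_0,\Sigma_w$. We
always take $N$ large. We write $\E_k$ for expectation given the history
$\mathcal F_k$ before the samples of step $k$ are drawn, and put
$\varsigma=1+|\Sigma_w|^{1/2}$.

\section{Main Results}

We first study the scalar equation for the weights and show that MPPI
follows it. We then analyze the resulting linear loop and derive the
sample threshold.

\subsection{A Scalar Equation for the Weights}

For $g\sim\mathcal N(0,I_M)$ and $v\ge0$, define
\[
 q_M(v)=\E|\sm(\sqrt v\,g)|^2,\qquad
 G_M(v)=\frac{v(1-q_M(v))^2}{q_M(v)},\qquad
 \Gamma_M=\sup_{v\ge0}G_M(v).
\]
Thus $q_M(v)$ is the mean of $1/\mathrm{ESS}$ when the log-weights are
independent Gaussians of variance $v$. Put $c_M=\E\max_jg_j$, so that
$c_2^2=1/\pi$ and $c_M^2\le2\log M$.

\begin{lemma}[Gaussian Weights]\label{lem:q}
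\begin{enumerate}
\item[(a)] $q_M(0)=1/M$, and $0<q_M'\le q_M(1-q_M)$ for $v>0$.
\item[(b)] $q_M(v)\to1$ and $G_M(v)\to c_M^2$ as $v\to\infty$.
\item[(c)] $\Gamma_M$ is nondecreasing in $M$.
\item[(d)] $G_M\le2\log(Mq_M)/q_M$, and $(M-4)/e<\Gamma_M\le2M/e$.
\item[(e)] As $M\to\infty$, $Mq_M(v)\to e^v$ locally uniformly, and
$G_M(v)/M\to ve^{-v}$ uniformly. In particular $\Gamma_M/M\to1/e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=\sqrt v$ and $\pi=\sm(sg)$.

(a) We have $|\pi|^2=F(2s)/F(s)^2$ with $F(s)=\sum_je^{sg_j}$. Since
$(\log F)''>0$ almost surely, this ratio has a positive derivative for
$s>0$. The heat equation and direct differentiation of the softmax give
\[
 q_M'=\E\Bigl[|\pi|^2-4\sum_j\pi_j^3+3|\pi|^4\Bigr].
\]
Now use $\sum_j\pi_j^3\ge|\pi|^4$ and $\E|\pi|^4\ge q_M^2$.

(b) Let $j^*$ be an index drawn from $\pi$. Gaussian integration by
parts gives
\begin{equation}\label{eq:stein0}
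 \E g_{j^*}=\E\sum_j\pi_jg_j=s(1-q_M).
\end{equation}
As $s\to\infty$, $\pi$ concentrates on the largest $g_j$, which proves
both limits.

(c) Realize $j^*$ as the minimizer of $E_je^{-sg_j}$, with independent
unit exponentials $E_j$. Given that the minimum equals $u$, the variable
$g_{j^*}$ has density proportional to $\exp(sy-ue^{sy}-y^2/2)$. This
density does not involve $M$, and its mean decreases in $u$. Adding a
sample can only lower the minimum, so $\E g_{j^*}$ is nondecreasing in
$M$. By~\eqref{eq:stein0}, $q_M$ is nonincreasing in $M$, and so $G_M$
is nondecreasing.

(d) Relative to $\mathcal N(0,1)$, the variable $g_{j^*}$ has density
$\varrho(g_1)=M\E[\pi_1\mid g_1]$, and
$\E\varrho^2\le M^2\E\pi_1^2=Mq_M$. The entropy inequality and Jensen's
inequality give
\[
 \tfrac12(\E g_{j^*})^2\le\E[\varrho\log\varrho]\le\log(Mq_M).
\]
With~\eqref{eq:stein0} and $(\log y)/y\le1/e$, this proves the upper
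bounds. Integrating (a) gives
\begin{equation}\label{eq:logistic}
 \frac{q_M(v)}{1-q_M(v)}\le\frac{e^v}{M-1}.
\end{equation}
Hence $G_M(1)\ge(M-1)^2/(e(M-1+e))>(M-1-e)/e>(M-4)/e$.

(e) The law of large numbers and Fatou's lemma give
$\liminf M^2\E\pi_1^2\ge e^v$, and~\eqref{eq:logistic} gives the
matching upper bound. Monotonicity in $v$ makes the convergence locally
uniform. For $v\ge v_0\ge2$ and large $M$ we have $Mq_M(v)\ge e^{v_0}/2$,
so (d) gives $G_M(v)/M\le4v_0e^{-v_0}$. The uniform convergence follows.
\end{proof}

Define the increasing function
\begin{equation}\label{eq:Lambda}
 \Lambda(\eta)=\frac14\sum_{a=1}^m
 \bigl(4\eta r_aT-1+e^{-4\eta r_aT}\bigr),\qquad\eta\ge0,
\end{equation}
and put
\[
 \psi(v)=G_M(v)-\Lambda\Bigl(\frac{1-q_M(v)}\lambda\Bigr).
\]
We have $\psi(0)<0$ and $\psi(\infty)=c_M^2>0$.

\begin{definition}[Operating Point]
Let $v^*$ be the smallest zero of $\psi$, and put
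\[
 q^*=q_M(v^*),\qquad \eta^*=(1-q^*)/\lambda .
\]
The temperature is \emph{regular} if $\psi$ takes positive values
arbitrarily close to $v^*$.
\end{definition}

All but countably many temperatures are regular. Indeed, $\psi$ is
strictly increasing in $\lambda$, so $v^*$ is monotone in $\lambda$. At
an irregular temperature, $\psi\le0$ on some interval $[0,v^*+\delta]$.
At every lower temperature the first zero then exceeds $v^*+\delta$, so
the monotone function $v^*$ has a jump.

The transient is governed by the following operator. For measurable
$v:[0,\infty)\to[0,\infty)$, write $q(t)=q_M(v(t))$ and
$\theta_a=2r_a/\lambda$, and set
\begin{equation}\label{eq:V}
 \mathcal V[v](t)=\sum_a\theta_a^2\int_0^{t\wedge T}(T-u)\,q(t-u)
 \exp\Bigl(-2\theta_a\int_{t-u}^t(1-q)\Bigr)du .
\end{equation}
This function of $t$ is bounded and Lipschitz, uniformly in $v$.

\begin{lemma}[Convergence to the Operating Point]\label{lem:V}
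The equation $v=\mathcal V[v]$ has a unique solution $\bar v$, and
$\bar v(t)\uparrow v^*$. Suppose that $|v-\mathcal V[v]|\le\varepsilon$
on $[0,t_2)$.
\begin{enumerate}
\item[(a)] On this interval, $|v(t)-\bar v(t)|\le\varepsilon e^{Ct}$.
\item[(b)] If $\lambda$ is regular, then for every $\delta>0$ there are
$t_1$ and $\varepsilon_1>0$, independent of $v$ and $t_2$, such that
$\varepsilon\le\varepsilon_1$ implies $|v-v^*|\le\delta$ on $[t_1,t_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:q}(a), $\mathcal V$ preserves order and
$|\mathcal V[v]-\mathcal V[\tilde v]|(t)\le C\int_0^t|v-\tilde v|$.
Picard iteration and Gr\"onwall's inequality give existence, uniqueness
and (a).

For constant $v$ and $t\ge T$, evaluating~\eqref{eq:V} gives
\[
 \mathcal V[v](t)=f(v):=\frac q{(1-q)^2}\,
 \Lambda\Bigl(\frac{1-q}\lambda\Bigr)
 =v-\frac q{(1-q)^2}\,\psi(v).
\]
So $v^*$ is the smallest fixed point of $f$. The operator $\mathcal V$
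preserves the class of nondecreasing functions with values in
$[0,v^*]$. Hence $\bar v$ belongs to this class. Its limit is a fixed
point of $f$ and must equal $v^*$.

For (b), regularity provides $\delta'<\min(\delta,v^*)$ such that $f$
maps $I=[v^*-\delta',v^*+\delta']$ into its interior. Choose $t_1\ge T$
with $\bar v(t_1-T)>v^*-\delta'/2$. Choose $\varepsilon_1$ so that
$\varepsilon_1e^{Ct_1}<\delta'/2$ and $f(I)$ is at distance more than
$2\varepsilon_1$ from the complement of $I$. By (a), $v\in I$ on
$[t_1-T,t_1]$. If $v\in I$ on $[t-T,t)$, then
$\mathcal V[v](t)\in f(I)$. Since $\mathcal V[v]$ is continuous,
$v\in I$ at $t$ and slightly beyond. Thus $v$ stays in $I$ until $t_2$.
\end{proof}

We write $\bar q=q_M(\bar v)$ and $\bar\eta=(1-\bar q)/\lambda$.

\subsection{The Finite-Sample Update as a Noisy Gradient Step}

Let $H$ be the symmetric matrix with $J(0,U)=U^\top HU$. For $x=0$ we
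have $|X_i|\le C\sqrt h|U|$, so $|H|\le Ch$. The gradient of $J$ in $U$
has blocks
\begin{equation}\label{eq:grad}
 (\nabla J)_i=2h(RU_i+y_i),\qquad y_i=B_h^\top\mu_{i+1},
\end{equation}
where $\mu_N=P_hX_N$ and $\mu_i=A_h^\top\mu_{i+1}+hQX_i$. Since
$hU_j=W_j-W_{j+1}$ with $W_N=0$, summation by parts gives
\begin{equation}\label{eq:y}
 |X_i|\le C\mx Z,\qquad |y_i|\le C\mx Z,\qquad
 |y_{i+1}-y_i|\le Ch\mx Z .
\end{equation}
Define
\[
 b_k=\nabla J(x_k,\bar U_k)/\lambda,\qquad v_k=|b_k|^2,\qquad
 q_k=\E_k|\pi|^2,\qquad \eta_k=(1-q_k)/\lambda .
\]

\begin{lemma}[One Update]\label{lem:step}
Uniformly over all states and plans:
\begin{enumerate}
\item[(a)] $\Delta_k=-\eta_k\nabla J(x_k,\bar U_k)+\rho_k+\nu_k$, where
$|\rho_k|\le Ch$, $\E_k\nu_k=0$, and
$\E_ke^{\phi^\top\nu_k}\le e^{C|\phi|^2}$ for every vector $\phi$.
\item[(b)] For every $1$-Lipschitz $F$,
$|\E_kF(\pi)-\E_gF(\sm(\sqrt{v_k}\,g))|\le C\sqrt h$. In particular,
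$|q_k-q_M(v_k)|\le C\sqrt h$.
\item[(c)] For every orthogonal projection $\Pi$,
$\bigl|\E_k|\Pi\Delta_k|^2-q_k\tr\,\Pi\bigr|\le C\sqrt N$.
\item[(d)] For every unit vector $\phi$,
$|\E_k(\phi^\top\nu_k)^2-q_k|\le C(|\phi^\top b_k|+h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to a common constant, the log-weights are
$-b_k^\top\xi_j-(\xi_j^\top H\xi_j-\tr H)/\lambda$. The second term has
mean zero and variance at most $2mN|H|^2/\lambda^2\le Ch$. The softmax
is Lipschitz, so (b) follows.

Integration by parts in each $\xi_j$ gives
\[
 \E_k\Delta_k
 =-\sum_j\E_k\Bigl[\pi_j(1-\pi_j)\Bigl(b_k+\frac2\lambda H\xi_j\Bigr)\Bigr]
 =-(1-q_k)b_k+\rho_k .
\]
Testing against unit vectors shows that
$|\E_k[\pi_j(1-\pi_j)\xi_j]|\le1$, so $|\rho_k|\le Ch$. The bound
$|\phi^\top\Delta_k|\le\max_j|\phi^\top\xi_j|$ shows that the centered
update $\nu_k$ is sub-Gaussian. This proves (a).

For (c), expand $|\Pi\Delta_k|^2=\sum_{i,j}\pi_i\pi_j\xi_i^\top\Pi\xi_j$
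and use $\E|\xi_i^\top\Pi\xi_j-\delta_{ij}\tr\,\Pi|\le\sqrt{2mN}$.

For (d), put $g_i=\phi^\top\xi_i$. Integration by parts in $g_i$ gives
\[
 \E_k(\phi^\top\Delta_k)^2
 =q_k+\sum_{i,j}\E_k\bigl[g_j\,\partial_{g_i}(\pi_i\pi_j)\bigr],
\]
and $|\partial_{g_i}(\pi_i\pi_j)|\le2|\phi^\top(b_k+2H\xi_i/\lambda)|$.
The sum is therefore $O(|\phi^\top b_k|+h)$. The squared mean has the
same order, because $|\E_k\phi^\top\Delta_k|$ is bounded both by $C$ and
by $|\phi^\top b_k|+Ch$.
\end{proof}

\begin{lemma}[Concentration of the Stored Noise]\label{lem:conc}
Let $\varepsilon>0$ be small and $h\le\varepsilon^2$. There are events
$\mathcal E_k\in\mathcal F_k$ with
$\Pp(\mathcal E_k^c)\le Ce^{-c\varepsilon^2N}$ and the following
property. Put
\begin{equation}\label{eq:tau}
 \tau=\inf\{k:\sqrt h\mx{Z_k}>\varepsilon
 \text{ or }\mathcal E_k\text{ fails}\}.
\end{equation}
Then $h|\bar U_k|\le\sqrt m\,T$ for $k<\tau$, and the step function
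$v(t)=v_{\lfloor t/h\rfloor}$ satisfies
$|v-\mathcal V[v]|\le C\varepsilon$ on $[0,\tau h)$.
\end{lemma}

\begin{proof}
Fix $k$ and an input channel $a$. For $(k-N)_+\le l\le k$, let $\Pi_l$
project onto channel $a$ of the blocks $i\ge k-l$, and put
$V_l=h^2|\Pi_l\bar U_l|^2$. Then $V_{(k-N)_+}=0$, and for $l<k$,
\[
 V_{l+1}=h^2|\Pi_l(\bar U_l+\Delta_l)|^2,\qquad
 h\,\tr\,\Pi_l=T-(k-l)h .
\]
Let $D_l=(V_{l+1}-\E_lV_{l+1})\mathbf 1\{h|\bar U_l|\le\sqrt m\,T\}$.
Since
\[
 |V_{l+1}-V_l|\le2h^2\max_j|\xi_j^\top\Pi_l\bar U_l|+h^2\max_j|\xi_j|^2,
\]
the conditional sub-exponential norm of $D_l$ is at most $Ch$. Let
$\mathcal E_k$ be the event that, in every channel, all partial sums of
the $D_l$ have modulus at most $\varepsilon$. There are at most $N$
terms, so the maximal Bernstein inequality for martingales gives the
stated probability.

We argue by induction on $k<\tau$, assuming
$h|\bar U_l|\le\sqrt m\,T$ for $l<k$. By~\eqref{eq:y}, the stacked
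vector $y$ satisfies $h|y|\le C\sqrt h\mx{Z_l}\le C\varepsilon$ at every
step $l\le k$. Then~\eqref{eq:grad} and Lemma~\ref{lem:step}(a),(c) give
\[
 V_{l+1}=\bigl(1-2h\theta_a(1-q_l)\bigr)V_l
 +hq_l\bigl(T-(k-l)h\bigr)+O(h\varepsilon)+D_l .
\]
Solve this recursion. The coefficients of the $D_l$ lie in $[0,1]$ and
are monotone in $l$, so by summation by parts these terms contribute at
most $2\varepsilon$. Therefore
\begin{equation}\label{eq:Vk}
 V_k=\sum_lhq_l\bigl(T-(k-l)h\bigr)
 \prod_{l<l'<k}\bigl(1-2h\theta_a(1-q_{l'})\bigr)+O(\varepsilon).
\end{equation}
In particular $V_k\le T^2/2+C\varepsilon\le T^2$. Summing over the
channels closes the induction.

By Lemma~\ref{lem:step}(b), the sum in~\eqref{eq:Vk} is within
$O(\sqrt h)$ of the $a$th integral in~\eqref{eq:V} at $t=kh$.
By~\eqref{eq:grad}, $v_k$ is within $O(\varepsilon)$ of the sum over
channels of $\theta_a^2V_k$. This proves the claim at grid times. It
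extends to all times because $\mathcal V[v]$ is Lipschitz.
\end{proof}

\subsection{The Gradient-Flow Loop}

In the coordinates $Z$, define the linear maps
\[
 \mathcal T(x,U)=(A_hx+hB_hU_0,\,SU),\qquad \iota U=(0,U),\qquad
 \mathcal D(x,U)=h^{-1}\iota\nabla J(x,U).
\]
By~\eqref{eq:grad}, \eqref{eq:y} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ops}
 \mx{\mathcal T^k}\le Ce^{Ckh},\qquad \mx{\mathcal D}\le C,\qquad
 \mx{\iota U}\le\sqrt{hT}\,|U| .
\end{equation}
Put $\Phi_\eta=\mathcal T(I-h\eta\mathcal D)$. By
Lemma~\ref{lem:step}(a), the MPPI loop is exactly
\begin{equation}\label{eq:loop}
 Z_{k+1}=\Phi_{\eta_k}Z_k+\zeta_k,\qquad
 \zeta_k=\mathcal T\iota(\rho_k+\nu_k)+(w_k,0).
\end{equation}
Variation of constants about $\mathcal T$ shows that any product of $k$
matrices $\Phi_\eta$ with gains in $[0,1/\lambda]$ has norm at most
$Ce^{Ckh}$.

The continuous counterpart of $\Phi_\eta$ acts on
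$\mathcal H=\R^n\times L^2([0,T];\R^m)$:
\begin{equation}\label{eq:flow}
 \dot x=Ax+BU(t,0),\qquad
 \partial_tU=\partial_sU-2\eta(RU+y),\qquad U(t,T)=0 .
\end{equation}
Here $y=B^\top\mu$ and, with primes denoting $\partial_s$,
\[
 X'=AX+BU,\quad X(0)=x,\qquad -\mu'=A^\top\mu+QX,\quad\mu(T)=PX(T).
\]
For $\eta=0$ this is the plant driven by a left shift. The $\eta$ term
is a bounded perturbation, so~\eqref{eq:flow} defines a strongly
continuous semigroup $e^{t\mathcal A_\eta}$. Extending $U(0,\cdot)$ by
zero, we have
\begin{equation}\label{eq:char}
 U(t,s)=e^{-2\eta Rt}U(0,s+t)
 -2\eta\int_0^{t\wedge(T-s)}e^{-2\eta Ru}y(t-u,s+u)\,du .
\end{equation}
The map $(x,U)\mapsto y$ is bounded from $\mathcal H$ to $C^1[0,T]$.
Hence bounded initial data give uniformly Lipschitz plans at time $T$,
and $e^{T\mathcal A_\eta}$ is compact.

For an eventually compact semigroup, the growth bound equals the
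supremum of the real parts of the generator's eigenvalues, and each
right half-plane contains finitely many of them
\cite[Secs.~IV.3, V.3]{en}. Denote the growth bound by $\alpha(\eta)$,
and put
\[
 \mathcal S=\{\eta>0:\alpha(\eta)<0\},\qquad
 \eta_c=\inf\mathcal S,\qquad \Lambda_c=\Lambda(\eta_c).
\]
To estimate $\eta_c$, let $\kappa=2\eta\min_ar_a$ and
\[
 \omega=|R^{-1/2}B^\top PBR^{-1/2}|,\qquad
 \gamma_T=\sup_{\mathrm{Re}\,z\ge0}
 |R^{1/2}Ke^{T\Acl}(z-\Acl)^{-1}BR^{-1/2}| .
\]
The number $\omega$ measures the bandwidth of the LQR loop. Since $\Acl$
is Hurwitz, $\gamma_T\to0$ as $T\to\infty$.

\begin{lemma}[Stabilizing Gains]\label{lem:gain}
\begin{enumerate}
\item[(a)] The set $\mathcal S$ is open and contains all large $\eta$.
If $A$ has an eigenvalue with positive real part, then $\eta_c>0$.
\item[(b)] If $\gamma_T^2+\omega/(2\kappa)<1$, then $\eta\in\mathcal S$.
\item[(c)] If $\kappa T$ is held at a fixed value above $\log2$, then
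$\eta\in\mathcal S$ for all small $T$.
\end{enumerate}
\end{lemma}

Part (a) is a continuous-time analogue of \cite[Theorem~2]{ito}.

\begin{proof}
Exponential stability and isolated eigenvalues persist under small
bounded perturbations. This gives openness. It also gives the claim on
$\eta_c$, since eigenvalues of $A$ are eigenvalues of $\mathcal A_0$.

For the rest, rescale the inputs so that $R=I$. The gradient term
in~\eqref{eq:flow} becomes $-D(U+y)$, with
$D=2\eta\,\mathrm{diag}(r_a)\succeq\kappa I$. Write $\|\cdot\|$ for the
$L^2[0,T]$ norm, and put
\[
 d=U+KX,\qquad
 (\mathcal L\phi)(s)=\phi(s)+\int_0^sKe^{(s-u)A}B\phi(u)\,du .
\]
The Riccati equation shows that the continuous cost equals
$x^\top Px+\|d\|^2$. Differentiating in $U$ gives $U+y=\mathcal L^*d$.
Taking $x=0$ gives $\|\mathcal L\phi\|\ge\|\phi\|$. Since $\mathcal L$
is invertible, also $\|\mathcal L^*d\|\ge\|d\|$.

Suppose $(x,U)$ is an eigenvector with eigenvalue $z$,
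$\mathrm{Re}\,z\ge0$. Then $U'-zU=D\mathcal L^*d$. The function
$Y=X'-zX$ satisfies $Y(0)=0$ and $Y'=AY+BD\mathcal L^*d$. Hence
\begin{equation}\label{eq:d}
 d'=zd+\mathcal LD\mathcal L^*d .
\end{equation}
Taking the inner product with $d$ gives
\begin{equation}\label{eq:e1}
 |d(0)|^2+2\kappa\|d\|^2\le|d(T)|^2 .
\end{equation}
If $d(T)=0$, then $d=0$. As $(z-\Acl)x=Bd(0)$ and $X'=\Acl X+Bd$, the
eigenvector would vanish. So we may normalize $|d(T)|=1$.

Let $\Psi(t)=Ke^{t\Acl}B$, with Laplace transform $\hat\Psi$. Kalman's
return difference inequality~\cite{am} states that $|I-\hat\Psi|\le1$ on
the imaginary axis. Thus $\gamma_0\le2$, and
$\hat\Psi\hat\Psi^*\preceq\hat\Psi+\hat\Psi^*$ there. Parseval's
identity and Fourier inversion give
$\int_0^\infty\Psi\Psi^\top\preceq\Psi(0)=B^\top PB$. Since $U(T)=0$,
\[
 d(T)=KX(T)=Ke^{T\Acl}(z-\Acl)^{-1}Bd(0)+\int_0^T\Psi(T-s)d(s)\,ds .
\]
Therefore
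\begin{equation}\label{eq:e2}
 1\le\gamma_T|d(0)|+\sqrt\omega\,\|d\| .
\end{equation}
By~\eqref{eq:e1} and the Cauchy--Schwarz inequality,
$1\le\gamma_T^2+\omega/(2\kappa)$. This proves (b).

The operator $\mathcal LD\mathcal L^*-D$ has an integral kernel bounded
by $C\kappa$, with $C$ independent of $\eta$ and uniform for bounded
$T$. Integrating~\eqref{eq:d} backward from $T$ therefore gives
$|d(0)|\le e^{-\kappa T}+C\sqrt T\|d\|$. With~\eqref{eq:e1}
and~\eqref{eq:e2},
\[
 1\le\gamma_Te^{-\kappa T}
 +\frac{C\gamma_T\sqrt T+\sqrt\omega}{\sqrt{2\kappa}} .
\]
This is false for large $\kappa$, which completes (a). It is also false
in the regime of (c), because $\gamma_T\to\gamma_0\le2$ as $T\to0$.
\end{proof}

\begin{lemma}[Uniformity in the Sampling Period]\label{lem:disc}
Fix $\eta\in(0,1/\lambda]$. Write $(x^N,U^N)\to(x,U)$ if $x^N\to x$ and
$\max_i|U^N_i-U(ih)|\to0$.
\begin{enumerate}
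\item[(a)] If $Z^N\to(x,U)$, with $U$ continuous and $U(T)=0$, then
$\Phi_\eta^{\lfloor t/h\rfloor}Z^N\to e^{t\mathcal A_\eta}(x,U)$,
locally uniformly in $t$.
\item[(b)] For every $\alpha'>\alpha(\eta)$ there is $C'$ such that
$\mx{\Phi_\eta^k}\le C'e^{\alpha'kh}$ for all $k$ and all large $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_{k,i}$ and $y_{k,i}$ denote the blocks after $k$ steps, with
$U_{0,i}=0$ for $i\ge N$. Then
\begin{equation}\label{eq:dchar}
 U_{k,i}=(I-2\eta hR)^kU_{0,i+k}
 -2\eta h\sum_{l=1}^{k\wedge(N-1-i)}(I-2\eta hR)^{l-1}y_{k-l,i+l}.
\end{equation}

(a) By~\eqref{eq:char}, the solution of~\eqref{eq:flow} is jointly
continuous. Equation~\eqref{eq:dchar}, the summed state equation, and
the formulas for $X_i$ and $\mu_i$ are Riemann sums for their continuous
versions. So the grid values of the continuous solution satisfy the
discrete equations up to a uniform $o(1)$. Apply the discrete Gr\"onwall
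inequality to the difference, in the norm $|x|+\max_i|U_i|$.

(b) Let $\mx{Z^N}\le1$. By~\eqref{eq:dchar} and~\eqref{eq:y}, the plan
of $\Phi_\eta^NZ^N$ has last block zero and increments at most $Ch$.
By the Arzel\`a--Ascoli theorem, every subsequence of $\Phi_\eta^NZ^N$
has a further subsequence converging as in (a), with a limit of
$\mathcal H$-norm at most $C$. Choosing $Z^N$ to attain the operator
norm, we get for each integer $j\ge1$
\[
 \limsup_{N\to\infty}\mx{\Phi_\eta^{jN}}
 \le C\|e^{(j-1)T\mathcal A_\eta}\|_{\mathcal H},
\]
with $C$ independent of $j$. Fix $j$ so large that the right side is
less than $e^{\alpha'jT}$, and split $k$ into blocks of length $jN$.
\end{proof}

\begin{lemma}[Random Gains]\label{lem:rand}
Let $\tilde Z_0=Z_0$ and
$\tilde Z_{k+1}=\Phi_{\tilde\eta_k}\tilde Z_k+\zeta_k$, with $\zeta_k$
from~\eqref{eq:loop} and arbitrary random
$\tilde\eta_k\in[0,1/\lambda]$. Let $p\ge2$.
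\begin{enumerate}
\item[(a)] $[\tilde Z_k]_p\le Ce^{Ckh}(|x_0|+\varsigma\sqrt p)$.
\item[(b)] Let $0<\beta<-\alpha(\eta^*)$. There is $\delta>0$ such that,
for any $t_1$, the condition $|\tilde\eta_k-\eta^*|\le\delta$ for all
$kh\ge t_1$ implies
\[
 [\tilde Z_k]_p\le C'(e^{-\beta kh}|x_0|+\varsigma\sqrt p).
\]
Here $C'$ may also depend on $\beta$ and $t_1$. No constant depends
on~$p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), choose $\beta'\in(\beta,-\alpha(\eta^*))$ and vary constants
about $\Phi_{\eta^*}$. Consider a coordinate of
$\sum_{l<k}\Phi_{\eta^*}^{k-l-1}\zeta_l$. By Lemma~\ref{lem:step}(a),
Lemma~\ref{lem:disc}(b) and~\eqref{eq:ops}, it is $O(\sqrt h)$ plus a
sum of martingale differences. These are conditionally sub-Gaussian with
variance proxies $O(\varsigma^2he^{-2\beta'(k-l)h})$. The $L^p$ norm of
the coordinate is therefore $O(\varsigma\sqrt p)$. With
$\delta_l=\delta+\lambda^{-1}\mathbf 1\{lh<t_1\}$, we obtain
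\[
 [\tilde Z_k]_p\le C_0e^{-\beta'kh}|x_0|+C_0\varsigma\sqrt p
 +C_0h\sum_{l<k}e^{-\beta'(k-l)h}\delta_l[\tilde Z_l]_p ,
\]
where $C_0$ does not depend on $\delta$ or $t_1$. Take
$\delta=(\beta'-\beta)/C_0$ and apply Gr\"onwall's inequality to
$e^{\beta'kh}[\tilde Z_k]_p$. Part (a) follows in the same way, varying
constants about $\mathcal T$ and using~\eqref{eq:ops}.
\end{proof}

\subsection{Closed-Loop Law and Stability}

Let $\hat Z$ be the linear Gaussian loop in which the MPPI update is
replaced by
\begin{equation}\label{eq:langevin}
 \hat\Delta_k=-\bar\eta(kh)\nabla J+\sqrt{\bar q(kh)}\;\hat\xi_k ,
\end{equation}
with independent $\hat\xi_k\sim\mathcal N(0,I_{mN})$.

\begin{theorem}[Closed-Loop Law at Fixed Sample Count]\label{thm:law}
Fix $M\ge2$, $\lambda>0$, $x_0$, $\Sigma_w$ and $t$, and let
$N\to\infty$.
\begin{enumerate}
\item[(i)] $\max_{kh\le t}|v_k-\bar v(kh)|\to0$ in probability. The
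conditional law of the weights at step $\lfloor t/h\rfloor$, given the
past, converges in probability to the law of
$\sm(\sqrt{\bar v(t)}\,g)$.
\item[(ii)] Let $L_N$ be deterministic linear combinations of the
coordinates of the trajectory up to time $t$, with coefficients bounded
in $\ell^1$. The means, the variances, and the characteristic functions
at each fixed argument, of $L_N(Z)$ and $L_N(\hat Z)$ differ by $o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:rand}(a), each coordinate of $Z_k$, $kh\le t$, is
sub-Gaussian with scale $C_t$. A union bound gives
$\Pp(\tau\le t/h)\to0$ for each fixed $\varepsilon$ in~\eqref{eq:tau}.
On the complementary event, Lemmas~\ref{lem:conc} and~\ref{lem:V}(a)
give $|v_k-\bar v(kh)|\le C_t\varepsilon$. Let $\varepsilon\to0$ and use
Lemma~\ref{lem:step}(b).

(ii) Let $Z'$ solve~\eqref{eq:loop} with the same $\nu_k$ and $w_k$,
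with gains $\bar\eta(kh)$, and without $\rho_k$. Variation of constants
and H\"older's inequality give
\[
 [Z_k-Z'_k]_2\le C_t\sum_{l<k}
 \bigl(h^{3/2}+h\|\eta_l-\bar\eta(lh)\|_{L^4}[Z_l]_4\bigr).
\]
This tends to zero uniformly for $kh\le t$, by (i) and the boundedness
of the gains. Next,
\[
 L_N(Z')=\E L_N(\hat Z)+\sum_l(\phi_l^\top\nu_l+\chi_l^\top w_l),
\]
with deterministic vectors satisfying $|\phi_l|\le C_t\sqrt h$ and
$|\chi_l|\le C_t$. The formula for $L_N(\hat Z)$ is the same, with
$\sqrt{\bar q(lh)}\,\hat\xi_l$ in place of $\nu_l$.

To compare variances, let $s_k=\sup_\phi\|\phi^\top\bar U_k\|_{L^2}$
over deterministic $|\phi|\le1$. By~\eqref{eq:grad} and~\eqref{eq:y},
$\|\phi^\top b_l\|_{L^2}\le Chs_l+C_t\sqrt h$. Since
$\bar U_k=\sum_{l<k}S^{k-l}\Delta_l$, Lemma~\ref{lem:step}(a) gives
\[
 s_k\le C_t\sqrt N+Ch\sum_{l<k}s_l .
\]
Hence $s_k\le C_t\sqrt N$ and $\|\phi^\top b_l\|_{L^2}\le C_t\sqrt h$.
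By Lemma~\ref{lem:step}(d) and (i),
\[
 \sum_l\bigl(\E_l(\phi_l^\top\nu_l)^2-\bar q(lh)|\phi_l|^2\bigr)\to0
 \quad\text{in }L^1 .
\]
The variables $\nu_l$ and $w_l$ are conditionally independent, so the
variances differ by $o(1)$. The fourth moments of the increments sum to
$O(h)$. The martingale central limit theorem \cite[Cor.~3.1]{hh} thus
applies along every subsequence on which the variance of $L_N(\hat Z)$
converges. This gives the claim on characteristic functions.
\end{proof}

\begin{remark}
The infinite-sample update is $-(I+2H/\lambda)^{-1}\nabla J/\lambda$,
whose gain tends to $1/\lambda$. So finite sampling has two effects. It
adds noise, and it raises the temperature to $\lambda/(1-\bar q)$.
\end{remark}

\begin{theorem}[Exact Stability Criterion]\label{thm:stab}
Fix $M\ge2$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] The loop is stable in the sense of
Definition~\ref{def:stable} if and only if $\eta^*\in\mathcal S$.
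\item[(ii)] Let $\lambda$ be regular and $0<\beta<-\alpha(\eta^*)$.
There are $c,C,N_0$, depending also on $\beta$ but not on $x_0$ or
$\Sigma_w$, with the following property. For $N\ge N_0$ and
$|x_0|\le c\sqrt N$, there is a stopping time $\tau$ such that, for all
$k\ge0$ and $p\ge2$,
\[
 \Pp(\tau\le k)\le C(k+1)Ne^{-cN/\varsigma^2},\qquad
 \|x_k\mathbf 1_{\{k\le\tau\}}\|_{L^p}
 \le C\bigl(e^{-\beta kh}|x_0|+\varsigma\sqrt p\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (ii).}
Take $\delta$ from Lemma~\ref{lem:rand}(b). By Lemmas~\ref{lem:V}(b),
\ref{lem:step}(b) and~\ref{lem:conc}, there are $\varepsilon$ and $t_1$
such that $|\eta_k-\eta^*|\le\delta$ whenever $kh\ge t_1$ and $k<\tau$,
with $\tau$ as in~\eqref{eq:tau}. Put $\tilde\eta_k=\eta_k$ for $k<\tau$
and $\tilde\eta_k=\eta^*$ otherwise. Then $\tilde Z_k=Z_k$ for
$k\le\tau$, and Lemma~\ref{lem:rand}(b) gives the moment bound.

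If $\tau\le k$, then for some $l\le k$ either $\mathcal E_l$ fails or
$\mx{\tilde Z_l}>\varepsilon/\sqrt h$. Take $p=cN/\varsigma^2$. We may
assume $p\ge2$, since otherwise the claim is trivial for large $C$. For
small $c$ we have $[\tilde Z_l]_p\le\varepsilon/(e\sqrt h)$. By Markov's
inequality, each coordinate exceeds $\varepsilon/\sqrt h$ in modulus
with probability at most $e^{-p}$. A union bound finishes the proof.

\emph{Sufficiency in (i).}
Take $\delta$ as above, and choose $t_1$ so that
$|\bar\eta-\eta^*|\le\delta/2$ after $t_1$. Let $\tau'$ be the first $k$
with $kh\ge t_1$ and $|\eta_k-\eta^*|>\delta$. Replacing the gains by
$\eta^*$ from $\tau'$ on, Lemma~\ref{lem:rand}(b) bounds
$[Z_k\mathbf 1_{\{k\le\tau'\}}]_2$ uniformly in $k$ and $N$. For fixed
$t$, Theorem~\ref{thm:law}(i) gives $\Pp(\tau'\le t/h)\to0$. This event
contributes $o(1)$ to the second moments, by Lemma~\ref{lem:rand}(a)
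with $p=4$.

\emph{Necessity in (i).}
Suppose $\alpha(\eta^*)\ge0$. Then $\mathcal A_{\eta^*}$ has an
eigenvalue $z$ with $\mathrm{Re}\,z\ge0$. Its eigenvector $(x,U)$,
possibly complex, has $U\in C^1$ and $U(T)=0$. Let $Y^N$ have state $x$
and plan blocks $U((i+1)h)$. There are coordinate functionals
$\ell=\ell_N$ with $|\ell(Y^N)|\to c_0>0$.

We can write $Y^N=\mathcal T\iota\phi+(x,0)$, where $\phi_0=0$ and
$\phi_i=U(ih)$ for $i\ge1$. Note that $|\phi|^2=O(1/h)$. The noise
entering $\hat Z$ at step $l$ is
$\hat\zeta_l=\sqrt{\bar q(lh)}\,\mathcal T\iota\hat\xi_l+(w_l,0)$, with
$\bar q\ge1/M$ and $\Sigma_w\succ0$. By the Cauchy--Schwarz inequality,
there is $c_1>0$ such that
\[
 \mathrm{Var}\,F(\hat\zeta_l)\ge c_1h|F(Y^N)|^2
\]
for all $l$, all $N$ and every real linear functional $F$. If
$\bar\Phi(k,l)$ is the transition matrix of $\hat Z$, independence gives
\[
 \mathrm{Var}\,\ell(\hat Z_k)\ge
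 c_1h\sum_{l=1}^k|\ell(\bar\Phi(k,l)Y^N)|^2 .
\]
Fix $t_0>0$, let $k=\lfloor t/h\rfloor$, and consider the terms with
$(k-l)h\le t_0$. Since $\bar\eta\to\eta^*$, variation of constants shows
that $\mx{\bar\Phi(k,l)-\Phi_{\eta^*}^{k-l}}\to0$ as $t\to\infty$,
uniformly in these $l$ and in $N$. By Lemma~\ref{lem:disc}(a),
\[
 \ell(\Phi_{\eta^*}^{k-l}Y^N)=e^{z(k-l)h}\ell(Y^N)+o(1)
 \qquad(N\to\infty).
\]
For large $t$ we conclude that
$\liminf_N\mathrm{Var}\,\ell(\hat Z_k)\ge c_1c_0^2t_0/4$. By
Theorem~\ref{thm:law}(ii), the same holds for $Z_k$. Since $t_0$ is
arbitrary, the loop is not stable.
\end{proof}

\subsection{Exact Sample Requirement}

\begin{theorem}[Exact Sample Threshold]\label{thm:M}
With stability as in Definition~\ref{def:stable}, put
\[
 M^*=\min\{M\ge2:\Gamma_M>\Lambda_c\}.
\]
\begin{enumerate}
\item[(i)] If $M\ge M^*$, the loop is stable at some regular
temperature. If $2\le M<M^*$, it is stable at no temperature.
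\item[(ii)] $e\Lambda_c/2<M^*\le e\Lambda_c+5$, and
$M^*/\Lambda_c\to e$ as $\Lambda_c\to\infty$.
\item[(iii)] For fixed $M$, $\Lambda(\eta^*)\to c_M^2$ as $\lambda\to0$.
If $M<\exp(\Lambda_c/2)$, the loop is unstable at all sufficiently low
temperatures.
\end{enumerate}
The threshold does not depend on $\Sigma_w$, and it is unchanged when
$\Sigma_\epsilon$ is multiplied by a positive scalar.
\end{theorem}

\begin{proof}
(i) If the loop is stable, then $\eta^*\in\mathcal S$. As $\mathcal S$
is open, $\eta^*>\eta_c$. Hence
\[
 \Lambda_c<\Lambda(\eta^*)=G_M(v^*)\le\Gamma_M,
\]
and $M\ge M^*$.

Conversely, let $M\ge M^*$. By Lemma~\ref{lem:q}(c),
$\Gamma_M>\Lambda_c$, so some $\eta\in\mathcal S$ has
$\Lambda(\eta)<\Gamma_M$. Let $v_0$ be the first point at which
$G_M=\Lambda(\eta)$, and choose
\[
 \lambda=(1-q_M(v_0))/\eta .
\]
Then $\psi(v_0)=0$. For $v<v_0$ we have
$G_M(v)<\Lambda(\eta)<\Lambda((1-q_M(v))/\lambda)$. So $v^*=v_0$ and
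$\eta^*=\eta$, and Theorem~\ref{thm:stab} gives stability. Moreover
$G_M'(v_0)\ge0$, $q_M'(v_0)>0$ and $\Lambda'(\eta)>0$. Thus
$\psi'(v_0)>0$, and $\lambda$ is regular.

(ii) This follows from Lemma~\ref{lem:q}(d),(e).

(iii) Since $\Lambda(\eta^*)\le\Gamma_M$, the gain stays bounded as
$\lambda\to0$. Hence $1-q^*=\lambda\eta^*\to0$ and $v^*\to\infty$.
Lemma~\ref{lem:q}(b) gives the limit. If $2\log M<\Lambda_c$, then
$\eta^*<\eta_c$ for all small $\lambda$.

Finally, \eqref{eq:Lambda} and~\eqref{eq:flow} do not involve
$\Sigma_w$. In the original coordinates they involve $\eta$ and
$\Sigma_\epsilon$ only through the product $\eta\Sigma_\epsilon$.
\end{proof}

\begin{corollary}[Explicit Sample Counts]\label{cor:M}
Let $\Sigma_\epsilon$ be proportional to $R^{-1}$.
\begin{enumerate}
\item[(a)] If $\gamma_T<1$, which holds for all large $T$, then
\[
 M^*\le5+\frac{e\,m\,\omega T}{4(1-\gamma_T^2)} .
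\]
\item[(b)] For every plant there is $T_0>0$ such that, for $T\le T_0$,
we have $M^*\le5+0.44\,m$, and $M^*=2$ if $m\le2$.
\item[(c)] Take $m$ decoupled copies of a single-input problem whose
plant has an eigenvalue with positive real part. Then
$\Lambda_c=m\Lambda_1$ for some $\Lambda_1>0$. Hence
$M^*\sim e\Lambda_1m$ as $m\to\infty$, while stability at arbitrarily
low temperatures requires $M\ge e^{\Lambda_1m/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
All $r_a$ are equal, so
$\Lambda=\frac m4(2\kappa T-1+e^{-2\kappa T})\le m\kappa T/2$. Part (a)
follows from Lemma~\ref{lem:gain}(b) and Theorem~\ref{thm:M}(ii).

By Lemma~\ref{lem:gain}(c),
\[
 \limsup_{T\to0}\Lambda_c\le\frac m4\Bigl(2\log2-\frac34\Bigr)<0.1591\,m .
\]
This gives the first bound in (b). The second follows from
$\Gamma_2\ge c_2^2=1/\pi>0.3182$.

In (c), the system~\eqref{eq:flow} decouples, so $\eta_c$ does not
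depend on $m$. It is positive by Lemma~\ref{lem:gain}(a). Apply
Theorem~\ref{thm:M}(ii),(iii).
\end{proof}

\subsection{ESS Interpretation}

By Theorem~\ref{thm:law}, $1/q^*$ is the harmonic mean of the ESS in the
limit $N\to\infty$ followed by $t\to\infty$. The next result locates the
transition between the linear and exponential sample counts above.

\begin{proposition}[Collapse of the Weights]\label{prop:ess}
Fix $s>0$, put $\lambda=T\,\tr(R\Sigma_\epsilon)/(sM)$, and let
$M\to\infty$.
\begin{enumerate}
\item[(a)] If $s<1/e$, let $v_s<1$ solve $ve^{-v}=s$. Then
$1/(Mq^*)\to e^{-v_s}>1/e$, and $\eta^*\sim1/\lambda$ is of order $M$.
\item[(b)] If $s>1/e$, then $1/q^*\to1$ and $\eta^*=O(\log M)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{eq:Lambda},
$|\Lambda(\eta)-\eta T\,\tr(R\Sigma_\epsilon)|\le m/4$.
Lemma~\ref{lem:q}(e) then gives, uniformly in $v$,
\[
 \psi(v)/M=ve^{-v}-s(1-q_M(v))+o(1).
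\]
On bounded sets, $q_M\to0$. If $s<1/e$, the first zero therefore tends
to $v_s$, and $Mq^*\to e^{v_s}$. If $s>1/e$, then $v^*\to\infty$, and
the displayed identity at $v^*$ forces $q^*\to1$. In that case
Lemma~\ref{lem:q}(d) gives
$\Lambda(\eta^*)=G_M(v^*)\le2(\log M)/q^*$.
\end{proof}

\section{Discussion of Results}

\textbf{The observations of Yoon and Kim.}
The three observations recalled in the introduction have exact
counterparts here. The threshold does not depend on the process noise.
The limiting law of the weights does not depend on the plant or its
state, and a loop with ESS near one can be stable. With collapsed
weights, the gain grows only logarithmically in $M$. The benchmark
of~\cite{yk} has $N=10$ and is not rapidly sampled, so the agreement is
qualitative. We report no new simulations.

\textbf{Choice of temperature.}
Lowering $\lambda$ removes the bias of the infinite-sample update. For a
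fixed large $M$, it raises the closed-loop gain to order $M$, but only
down to
\[
 \lambda\approx e\,T\,\tr(R\Sigma_\epsilon)/M .
\]
Below this value the gain drops to $O(\log M)$. Although the ESS says
nothing about the plant, it does measure the gain, through
$\eta=(1-\E[1/\mathrm{ESS}])/\lambda$.

\textbf{Size of the inputs.}
With $\Sigma_\epsilon$ fixed, the noise stored in a typical block of the
plan has size of order $\sqrt N$. This depends on the choice of units.
Multiplying $\Sigma_\epsilon$, $\lambda$ and $\Sigma_w$ by $1/N$ scales
all trajectories by $N^{-1/2}$. The plan then has bounded
root-mean-square value before $\tau$, by Lemma~\ref{lem:conc}, and
Theorem~\ref{thm:stab}(ii) covers a fixed ball of initial states.

\textbf{Uniformity in the horizon.}
The sample count in Theorem~\ref{thm:stab}(ii) does not grow with $N$.
This gives the uniformity sought in~\cite{yk} when the horizon is
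refined at fixed look-ahead time. We have not estimated $N_0$, which may
grow quickly with $T$ for an unstable plant. There is thus no conflict
with the exponential bound of~\cite{pan}, where the sampling period is
fixed.

\section{Conclusion}

For rapidly sampled linear quadratic problems, the closed-loop stability
of MPPI can be decided exactly at every sample count $M\ge2$. The noise
stored in the warm start fixes the law of the weights, that law fixes
the feedback gain, and the gain decides stability. A stabilizing
temperature exists precisely when $\Gamma_M>\Lambda_c$. The sample count
needed is linear in $\Lambda_c$ at the best temperature, and at least
exponential in $\Lambda_c$ as the temperature tends to zero.

\section{Future Work}

First, an estimate of $N_0$ would show how sampling rate and sample
count trade off under a fixed computing budget. Second, the scalar
equation comes from the input cost alone, which suggests that it
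persists for smooth input-affine plants. We have not proved this. Third,
clipped inputs and temporally correlated perturbations change the stored
noise, and each needs its own version of~\eqref{eq:V}.

\end{document}
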